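# A Short Run-Time Proof for the Paired-Crossover Evolutionary Algorithm on Noisy Onemax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Prügel-Bennett, Rowe and Shapiro on their paired-crossover evolutionary algorithm. Consider onemax on $n\ge 6$ bits with independent Gaussian noise of any variance from $0$ to $n$, and a population of size $\lceil c\sqrt n\log n\rceil$ with $c>10$. Outside a set of runs of probability at most $2n^{1-c/10}$, the expected run time is $O(\sqrt n\log n)$ generations, or $O(c\,n\log^2 n)$ function evaluations. The proof needs only Jensen's inequality, Markov's inequality and a second-order Taylor bound.

### Categories and Subject Descriptors

F.2 [Analysis of Algorithms and Problem Complexity]

### General Terms

Theory

### Keywords

Run-time analysis; crossover; noise; genetic drift.

## 1. INTRODUCTION

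The aim of this paper is to explain, with as little machinery as possible, why crossover and selection can solve onemax when the noise is much larger than the effect of a single bit. Prügel-Bennett, Rowe and Shapiro [8] established this for the paired-crossover evolutionary algorithm (PCEA). They took a population of size $c\sqrt n\log n$, with $c$ sufficiently large, and obtained an expected run time of $O(\sqrt n\log n)$ generations in all but a proportion $n^{-\Omega(c)}$ of runs. Their Theorem 6 treats exact evaluations and their Theorem 7 treats Gaussian noise of variance $n$.

Their argument first shows that selection slightly favours a one at each site. This takes a binomial identity and Stirling's formula in the exact case, and Fourier inversion in the noisy case. They then prove a negative drift theorem and combine it with Hoeffding's inequality to keep every site away from fixation at zero throughout the run. Finally, they assume that this succeeds and apply the multiplicative drift theorem. We know of no other proof for the PCEA. Friedrich, Kötzing, Krejca and Sutton [4] used the same pairing of drift theorems for the compact genetic algorithm under Gaussian noise. Rowe and Aishwaryaprajna [9] later obtained $O(n\log n)$ evaluations at variance $O(n)$ with a different algorithm, based on voting. Aishwaryaprajna and Rowe [1, Section 3.6] note that the behaviour of the PCEA at variances between $0$ and $n$ was not known.

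This paper makes two simplifications. The first is to control fixation at one generation at a time, rather than along a whole run. A single exponential moment bounds the probability that a site is in a bad state at a given generation. That probability then enters a linear recursion for the mean frequency as a constant error term. The recursion needs no drift theorem, no stopping time, no union bound over generations and no conditioning on the absence of failure.

The second is to obtain the bias of selection from one application of Jensen's inequality. Since reducing the noise can only increase the bias, this one estimate gives both theorems of [8] and all the variances in between.

Several ingredients come from earlier work. The reduction to a bias at each site, inequality (2) below, and the observation that the drift is multiplicative while a quarter of the population carries a one are from [8]. Exponential supermartingales for allele counts go back to Moran [7], and Chumley et al. [2] use bounds of his type for frequency-dependent selection. Bounding an exponential moment at a fixed time is in the spirit of Hajek [5]. Iterating a bound on the mean to obtain a tail bound is the idea behind the multiplicative drift estimates of Doerr and Goldberg [3]. Our comparison of noise levels combines the averaging over sites in [8] with the weighting by ranking errors in [4]. Everything we use from these works is proved below.

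Section 2 gives the tools and the algorithm. Section 3 turns a bias at each site into a run-time bound. Section 4 establishes the bias and proves the main result, Theorem 4. Section 5 concludes.

## 2. BACKGROUND MATERIAL

We first record the elementary estimates that we need and then define the algorithm.

### 2.1 Proof Tools

Logarithms are natural, and $[A]$ denotes the indicator of an event $A$. Besides the inequalities of Markov and Jensen, we use $a-a^2/2\le\log(1+a)\le a$ for $a\ge0$, and

$$
1+az-\frac{a^2}{2}\,z(1-z)\;\le\;(1+a)^z\qquad(a\ge0,\;0\le z\le1). \tag{1}
$$

Inequality (1) is Taylor's theorem in the variable $a$, since the second derivative of the right-hand side is $-z(1-z)(1+a)^{z-2}\ge -z(1-z)$.

### 2.2 Paired-Crossover EA

The PCEA keeps a population of $P\ge2$ strings in $\{0,1\}^n$. Generation $0$ consists of independent uniformly random strings. Each later generation is formed by $P$ independent repetitions of the following steps.

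1. Draw two distinct members of the previous generation uniformly at random as parents.
2. Form two children. At each site an independent fair coin decides which child receives the first parent's bit, and the other child receives the second parent's bit.
3. Evaluate both children and keep the one with the larger measured fitness, breaking a tie with a fair coin. We call this child the *survivor*.

The measured fitness of a string $\mathbf X$ is

$$
F(\mathbf X)=\sum_{i=1}^n X_i+\sigma\eta ,
$$

where $\eta\sim\mathcal N(0,1)$ is drawn afresh at each evaluation. The two problems in [8] are $\sigma^2=0$ and $\sigma^2=n$.

The run time $T$ is the first generation that contains the all-ones string, with $T=\infty$ if there is none. Each generation costs $2P$ evaluations.

## 3. ONEMAX UNDER BIASED SELECTION

We say that selection has *bias* $s$ if, for every pair of parents and every site at which they differ, the survivor has a one at that site with probability at least $(1+s)/2$. This is the only property of the fitness function used in this section.

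Fix a site, and let $z_t$ be the fraction of generation $t$ that has a zero there. Given generation $t$, the survivors are independent and identically distributed. Hence $Pz_{t+1}$ is conditionally binomial with parameters $P$ and $r_t$, where $r_t$ is the conditional probability that a survivor has a zero at the site.

The parents differ at the site with probability

$$
h=2z_t(1-z_t)\frac{P}{P-1}\;\ge\;2z_t(1-z_t).
$$

Each parent has a zero with probability $z_t$, so both do with probability $z_t-h/2$. Therefore

$$
r_t\;\le\;\Big(z_t-\frac h2\Big)+h\,\frac{1-s}{2}\;\le\;z_t-s\,z_t(1-z_t). \tag{2}
$$

The probability $r_t$ may depend on the whole population, but (2) always holds, so correlations between sites play no part in what follows.

The drift in (2) is weak relative to $z_t$ only when $z_t$ is close to $1$. The first theorem shows that this is unlikely at any given generation.

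**THEOREM 1.** *If selection has bias $s$ with $0<s\le1/6$, then at every site and for every $t\ge0$,*

$$
\mathbb P\big(z_t>3/4\big)\le e^{-sP/4}. \qquad\diamond
$$

PROOF. Use the generating function of the binomial distribution, then (2), then (1) with $a=2s$:

$$
\begin{aligned}
\mathbb E\big[(1+2s)^{Pz_{t+1}}\,\big|\,\text{generation }t\big]
&=(1+2s\,r_t)^P\\
&\le\big(1+2s\,z_t-2s^2z_t(1-z_t)\big)^P\\
&\le(1+2s)^{Pz_t}.
\end{aligned}
$$

Thus $\mathbb E[(1+2s)^{Pz_t}]$ never increases. It starts at $(1+s)^P$, because $Pz_0$ is binomial with parameters $P$ and $1/2$. By Markov's inequality,

$$
\mathbb P\big(z_t>3/4\big)\le\frac{(1+s)^P}{(1+2s)^{3P/4}}
\le\exp\Big(sP-\frac{3P}{4}(2s-2s^2)\Big)
=e^{-sP(1-3s)/2}.
$$

The claim follows since $1-3s\ge1/2$. □

We can now follow the mean of $z_t$ over all runs, including those in which the site becomes fixed at zero.

**THEOREM 2.** *If selection has bias $s$ with $0<s\le1/6$, then for every integer $t\ge0$,*

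$$
\mathbb P(T>t)\le n\big(e^{-st/4}+e^{-sP/4}\big). \qquad\diamond
$$

PROOF. For $0\le z\le1$ we have

$$
z(1-z)\ge\tfrac14\big(z-[z>3/4]\big).
$$

Indeed, $1-z\ge1/4$ when $z\le3/4$, and otherwise the right-hand side is at most zero. Substitute this in (2) and take expectations. As $\mathbb E[z_{t+1}]=\mathbb E[r_t]$, Theorem 1 gives

$$
\mathbb E[z_{t+1}]\le\Big(1-\frac s4\Big)\mathbb E[z_t]+\frac s4\,e^{-sP/4}.
$$

By induction from $\mathbb E[z_0]\le1$,

$$
\mathbb E[z_t]\le\Big(1-\frac s4\Big)^t+e^{-sP/4}\le e^{-st/4}+e^{-sP/4}.
$$

Now $\mathbb E[z_t]$ is the probability that a uniformly chosen member of generation $t$ has a zero at the site. If $T>t$, that member has a zero at one of the $n$ sites. A union bound over the sites finishes the proof. □

## 4. SELECTION WITH NOISE

It remains to show that selection has a bias of order $1/\sqrt n$ and to substitute it in Theorem 2.

### 4.1 The Bias at a Site

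**THEOREM 3.** *On onemax with Gaussian noise of variance $0\le\sigma^2\le n$, selection has bias $s=2/(5\sqrt n)$.* ◇

PROOF. Fix parents that differ on a set $D$ of $d$ sites, and fix $i\in D$. Call the children $\mathbf X$ and $\bar{\mathbf X}$. The differences $\epsilon_j=X_j-\bar X_j$, for $j\in D$, are independent uniform signs, and

$$
F(\mathbf X)-F(\bar{\mathbf X})=S+N,\qquad S=\sum_{j\in D}\epsilon_j ,
$$

where $N\sim\mathcal N(0,2\sigma^2)$ is independent of the signs.

*Variance $n$.* By the symmetry between the children, we may condition on $\epsilon_i=1$. Let $R=\sum_{j\in D\setminus\{i\}}\epsilon_j$. Up to a tie, which has probability zero, the survivor has a one at site $i$ exactly when $R+N>-1$. The variable $R+N$ is symmetric. For $|w|\le1$ we have $\mathbb E[(w-R)^2]=w^2+d-1\le n$, so by Jensen's inequality the density of $R+N$ at $w$ is

$$
\frac{\mathbb E\big[e^{-(w-R)^2/(4n)}\big]}{\sqrt{4\pi n}}\;\ge\;\frac{e^{-1/4}}{\sqrt{4\pi n}}\;>\;\frac1{5\sqrt n}.
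$$

Hence

$$
\mathbb P(R+N>-1)=\frac12+\mathbb P(-1<R+N<0)\ge\frac12+\frac1{5\sqrt n}=\frac{1+s}2 .
$$

*Smaller variance, including zero.* We now drop the conditioning on $\epsilon_i$. Put $Y=1$ if $\mathbf X$ survives and $Y=-1$ otherwise. The survivor has a one at site $i$ with probability $(1+\mathbb E[\epsilon_iY])/2$. The sites of $D$ are interchangeable, so $\mathbb E[\epsilon_iY]=\mathbb E[SY]/d$.

Condition on a nonzero value of $S$. If $|N|<|S|$, then $Y$ is the sign of $S$. If $|N|>|S|$, then $Y$ is the sign of $N$, which is a fair coin. The remaining case has probability zero. Thus

$$
\mathbb E[\epsilon_iY]=\frac1d\,\mathbb E\Big[\,|S|\cdot\big[\,|N|<|S|\,\big]\Big].
$$

Writing $N=\sqrt2\,\sigma\eta$ with $\eta\sim\mathcal N(0,1)$, we see that this cannot decrease when $\sigma$ is reduced. The bound for $\sigma^2=n$ therefore holds for all $0\le\sigma^2\le n$. □

### 4.2 Run Time of the PCEA

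**THEOREM 4.** *Let $n\ge6$, $c>10$ and $P\ge c\sqrt n\log n$. On onemax with Gaussian noise of variance $0\le\sigma^2\le n$, the run time of the PCEA satisfies*

$$
\mathbb P(T>P)\le2n^{1-c/10}
\qquad\text{and}\qquad
\mathbb E[\,T\mid T\le P\,]\le1+10\sqrt n\,\big(1+\log(2n)\big). \qquad\diamond
$$

PROOF. Take $s=2/(5\sqrt n)$, which is at most $1/6$ because $n\ge6$. Theorems 2 and 3 give

$$
\mathbb P(T>t)\le2n\,e^{-t/(10\sqrt n)}\qquad(0\le t\le P).
$$

The case $t=P$ is the first claim.

For the second, $\mathbb E[\min(T,P)]$ is a weighted average of $\mathbb E[T\mid T\le P]$ and $P$, and the former is at most the latter. Hence

$$
\begin{aligned}
\mathbb E[\,T\mid T\le P\,]&\le\mathbb E[\min(T,P)]=\sum_{t=0}^{P-1}\mathbb P(T>t)\\
&\le1+\int_0^\infty\min\big(1,\,2n\,e^{-u/(10\sqrt n)}\big)\,du\\
&=1+10\sqrt n\,\big(1+\log(2n)\big). \qquad\square
\end{aligned}
$$

Taking $P=\lceil c\sqrt n\log n\rceil$ and $\sigma^2=0$ or $\sigma^2=n$ gives Theorems 6 and 7 of [8]. The excluded runs are those with $T>P$. Their probability is $n^{-\Omega(c)}$, and explicitly is at most $n^{-c/20}$ once $c\ge40$. On the other runs the expected time is $O(\sqrt n\log n)$ generations, with a constant independent of $c$, which is $O(c\,n\log^2n)$ evaluations.

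The condition $c>10$ loses nothing relative to [8]. The fixation bound there is $t\,n^{-cb/8}$ per site, with $b\le1/\sqrt8$, so its sum over the sites is below $1$ only if $c>22$.

## 5. CONCLUSION

The run-time theorem for the PCEA follows from three short estimates. Jensen's inequality gives a bias $s$ of order $1/\sqrt n$. An exponential moment shows that a site is in a bad state with probability at most $e^{-sP/4}$. The mean frequency of zeros then falls geometrically until it reaches that level. The two terms in Theorem 2 show why the population size and the number of generations are both taken to be of order $\sqrt n\log n$.

The proof of Theorem 2 actually bounds the probability that a random member of generation $t$ is not optimal. So, under the assumptions of Theorem 4, one can stop at generation $P$ and return a random member, with failure probability at most $2n^{1-c/10}$. The optimum never has to be recognised through the noise.

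The authors of [8] also conjecture that $\Theta(\sqrt n)$ generations is the true run time without noise. The present argument does not settle this, since it uses a single bias that does not grow as the parents become more alike.
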